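# The Worst-Case Rate of a Subspace Method for Strongly Convex Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei (Pac. J. Optim. 15 (2019) 279–294) proved linear convergence, with an unspecified factor, for the Riemannian Yuan–Stoer subspace method with the scaled BFGS curvature estimate. We determine the exact order of its worst-case complexity. On a strongly convex problem with large condition number $\kappa$, the method reaches relative accuracy $\epsilon$ in $O\big(\kappa\frac{\log\kappa}{\log\log\kappa}\log\frac1\epsilon\big)$ iterations with any strong Wolfe steps. This holds in Wei's setting, and on complete manifolds with the exponential map and parallel translation. For every pair of Wolfe parameters, the order is attained by suitable strong Wolfe steps on $C^\infty$ functions in Euclidean spaces of large dimension. For Wei's other curvature estimate, the upper bound improves to $O(\kappa\log\frac1\epsilon)$.

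**Key words:** *subspace method, Riemannian manifold, Wolfe conditions, worst-case complexity*

**Mathematics Subject Classification:** *90C30, 90C60, 65K05*

## 1 Introduction

The method of Yuan and Stoer [15] finds its search direction by minimizing a quadratic model on the plane of the gradient and the previous step. The secant equation fixes this model except for one number $\rho_k$, the estimated curvature along the gradient. Wei [14] carried the method to Riemannian manifolds, assuming uniformly convex pullbacks and an isometric differentiated retraction. When $\rho_k$ comes from a scaled BFGS update, [14, Theorem 4.5] gives linear convergence with some factor below one. For a second choice of $\rho_k$, [14, Theorem 4.3] gives $\liminf\|\operatorname{grad}f(x_k)\|=0$ under an extra two-sided hypothesis on $\rho_k$.

Related work has mostly changed the algorithm. Dai and Kou [2] proposed other choices of $\rho_k$, and Liu and Liu [7] proved R-linear convergence of a modified method. Leggio and Scuppa [6] use the scaled BFGS estimate on manifolds. They obtain an $O(\epsilon^{-2})$ bound for nonconvex problems by restarting whenever the direction is not gradient-related. Without safeguards, such methods can fail on nonconvex functions [4, 11].

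For the unmodified method, the best explicit rate that we know concerns exact line searches in $\mathbb R^n$, where it becomes the Polak–Ribière–Polyak method. In that case Das Gupta, Freund, Sun and Taylor [3] prove a contraction factor $1-\Theta(\kappa^{-2})$. For the different method that minimizes $f$ itself on the plane, Kuruzov, Dorofeev and Gasnikov [5] prove a lower bound of order $\kappa\log(1/\epsilon)$.

We show that the worst-case complexity of the method in [14, Theorem 4.5] is
$$\Theta\Big(\kappa\,\frac{\log\kappa}{\log\log\kappa}\,\log\frac1\epsilon\Big)$$
for large $\kappa$ and small $\epsilon$ (Theorems 4.5 and 5.1). The worst case is taken over all dimensions and all strong Wolfe steps, and the constants depend only on the Wolfe parameters. Thus the method can be slower than the guarantee for steepest descent by an unbounded factor. The second choice of $\rho_k$ does not lose this factor and does not need Wei's extra hypothesis (Theorem 4.3). We also give bounds for convex problems, and a local rate for arbitrary retractions and vector transports.

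Sections 2 and 3 fix the notation and recall the method. Section 4 proves the upper bounds, and Section 5 constructs the examples.

## 2 Notation and Preliminary Results

Let $f$ be a $C^2$ function on a connected finite-dimensional Riemannian manifold $\mathcal M$, with a retraction $R$ and an associated vector transport [1]. The iterates are $x_{k+1}=R_{x_k}(\hat s_k)$, where $\hat s_k=\alpha_kp_k$. We write $f_k=f(x_k)$ and $g_k=\operatorname{grad}f(x_k)$, and we assume $g_k\ne0$, since otherwise the method stops. For $t\ge1$ define
$$\ell(t)=\min\{n\in\mathbb N:\ n^n\ge10t^2\}.$$
Then $\ell(st)\le\ell(s)+\ell(t)$, and $\ell(t)\sim2\log t/\log\log t$ as $t\to\infty$.

### 2.1 Wolfe conditions and secant pairs

Put $\varphi_k(t)=f(R_{x_k}(t\hat s_k))$ and $D_k=-\varphi_k'(0)=-\langle g_k,\hat s_k\rangle$. For fixed $0<b_1<b_2<1$, the strong Wolfe conditions are
$$f_k-f_{k+1}\ge b_1D_k,\qquad|\varphi_k'(1)|\le b_2D_k.\tag{2.1}$$
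The definition in [14] also requires $\alpha_k\le1$. Our upper bounds allow every $\alpha_k>0$, and our examples satisfy $\alpha_k\le1$. With $\mathcal T_k$ the transport along $\hat s_k$, let
$$s_k=\mathcal T_k\hat s_k,\qquad y_k=g_{k+1}-\mathcal T_kg_k,\qquad\tau_k=\langle y_k,s_k\rangle.\tag{2.2}$$

### 2.2 Interpolation

For triples $(x_i,g_i,f_i)$ in a Euclidean space, put $E_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle$.

**Lemma 2.1.** *Let $0<2m\le M$. Suppose that finitely many triples with distinct $x_i$ satisfy*
$$E_{ij}\ge\|g_i-g_j\|^2/M+m\|x_i-x_j\|^2\quad\text{for all }i,j.$$
*Then some $f\in C^\infty$ with $\frac m2I\preceq\nabla^2f\preceq2MI$ satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

*Proof.* By [13, Theorem 4], an $m$-strongly convex interpolant with $M$-Lipschitz gradient exists if and only if, for all $i,j$,
$$2\Big(1-\frac mM\Big)E_{ij}\ge\frac{\|g_i-g_j\|^2}M+m\|x_i-x_j\|^2-\frac{2m}M\langle g_i-g_j,x_i-x_j\rangle.$$
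This holds because the last inner product equals $E_{ij}+E_{ji}\ge0$. Mollifying the interpolant preserves both curvature bounds and changes the values and gradients at the $x_i$ by arbitrarily little. Correct these errors by adding affine functions multiplied by fixed smooth cutoffs with disjoint supports. The correction is arbitrarily small in $C^2$. □

## 3 The Subspace Method on Riemannian Manifolds

When one iteration is considered, we write $g=g_{k+1}$ and drop the index of $s_k,y_k,\tau_k,\rho_k$. Suppose $\tau>0$. The model Hessian has entries $\rho$, $\langle g,y\rangle$, $\tau$ on the pair $(g,s)$. Set
$$a=\frac{\langle g,s\rangle}\tau,\qquad w=g-\frac{\langle g,y\rangle}\tau s,\qquad\sigma=\rho-\frac{\langle g,y\rangle^2}\tau.$$
On the pair $(s,w)$ the model Hessian is $\operatorname{diag}(\tau,\sigma)$. For $\sigma>0$, the direction [14, (3.7)] is therefore
$$p_{k+1}=-as-\frac{\langle g,w\rangle}\sigma w.\tag{3.1}$$
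Let $g_\perp$ be the component of $g$ orthogonal to $s$. The two choices [14, (3.8) and (3.10)] are
$$\rho=\frac{\tau\|g_\perp\|^2}{\|s\|^2}+\frac{\langle g,y\rangle^2}\tau,\tag{3.2}$$
which is the scaled BFGS estimate, and
$$\rho=\frac{2\langle g,y\rangle^2}\tau.\tag{3.3}$$

**Algorithm** ([14]).

- **Step 1.** Choose $x_0$, and set $p_0=-g_0$ and $k=0$.
- **Step 2.** Choose $\alpha_k$ satisfying (2.1), and compute $x_{k+1}$, $s_k$, $y_k$.
- **Step 3.** If $g$ and $s$ are collinear, set $p_{k+1}=-as$. Otherwise choose $\rho_k$ and use (3.1).
- **Step 4.** Increase $k$ and return to Step 2.

If $\langle g,y\rangle=0$, then (3.3) gives $\sigma=0$, and we take the limiting direction $p_{k+1}=-g$.

## 4 Convergence Analysis

We use the following properties of the iterates.

**Assumption A.** There are $K\ge1$ and $M>0$ such that, for all $k$,
$$D_k/K\le\tau_k\le KD_k,\qquad|\langle g_{k+1},s_k\rangle|\le KD_k,\qquad\|y_k\|^2\le M\tau_k,$$
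$$\|s_k\|\le K\|\hat s_k\|,\qquad\|g_k\|\le K\|g_{k+1}-y_k\|.$$

**Assumption B.** There are $m>0$ and $f^*$ such that, for all $k$, we have $\tau_k\ge m\|s_k\|^2$ and
$$0\le2m(f_k-f^*)\le\|g_k\|^2.\tag{4.1}$$

We put $\kappa=M/m$.

**Lemma 4.1.** *Let $K=3/(1-b_2)$.*

*(a) Suppose that $\mathcal T_k=\mathrm DR_{x_k}(\hat s_k)$ is an isometry and $0\preceq\mathrm D^2(f\circ R_{x_k})\preceq M\,\mathrm{id}$ on $[0,\hat s_k]$. Then Assumption A holds. Assumption B also holds if this Hessian is at least $m\,\mathrm{id}$ on $[0,\hat s_k]$ and on a segment $[0,v_k]$ such that $R_{x_k}(v_k)$ minimizes $f$.*

*(b) Suppose that $\mathcal M$ is complete, $R$ is the exponential map and $\mathcal T_k$ is parallel translation. If $f$ is geodesically convex and $\operatorname{Hess}f\preceq M\,\mathrm{id}$ on $\{f\le f_0\}$, then Assumption A holds. Assumption B also holds if $\operatorname{Hess}f\succeq m\,\mathrm{id}$ there.*

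*(c) Let the retraction and vector transport be arbitrary. Let $x^*$ be a critical point whose Hessian has its spectrum in $[2m,M/2]$. Then the inequalities of both assumptions hold whenever $\hat s_k$ is close enough to $0_{x^*}$ in $T\mathcal M$.*

*Here $f^*=\inf f$ in (a) and (b), and $f^*=f(x^*)$ in (c).*

*Proof.* In (a) and (b), $\mathcal T_k^*y_k=H_k\hat s_k$, where $H_k$ is the average along the step of the pullback Hessians or of the translated Hessians. In (b), convexity keeps the step in the sublevel set. Thus $H_k$ is self-adjoint with spectrum in $[0,M]$, or in $[m,M]$. This gives $\|y_k\|^2\le M\tau_k$, and in the second case $\tau_k\ge m\|s_k\|^2$. Also $\langle g_{k+1},s_k\rangle=\varphi_k'(1)$ and
$$\tau_k=\varphi_k'(1)-\varphi_k'(0)\in[(1-b_2)D_k,\,2D_k].$$
Taylor's formula along $[0,v_k]$, or along geodesics in the sublevel set, gives (4.1).

For (c), use coordinates that are orthonormal at $x^*$, and let $H=\operatorname{Hess}f(x^*)$. As $\hat s_k\to0_{x^*}$, the gradients tend to zero, and both $\mathcal T_k$ and $\mathrm DR_{x_k}(\hat s_k)$ equal $I+O(\|\hat s_k\|)$. Hence
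$$y_k=H\hat s_k+o(\|\hat s_k\|),\qquad\langle g_{k+1},s_k\rangle=\varphi_k'(1)+o(\|\hat s_k\|^2).$$
Both $\tau_k$ and $\varphi_k'(1)-\varphi_k'(0)$ equal $(1+o(1))\langle H\hat s_k,\hat s_k\rangle$. These relations, (2.1) and Taylor's formula at $x^*$ give the inequalities. □

Case (a) is the setting of [14], whose proofs apply uniform convexity along these segments. In (a), isometry can be weakened to $\|\mathcal T_k^{\pm1}\|\le\chi$ if one uses $y_k=g_{k+1}-(\mathcal T_k^*)^{-1}g_k$, which represents the pullback gradient difference of [12]. The same proof then gives the constants $\max\{K,\chi\}$, $\chi^2M$ and $m/\chi^2$.

Define
$$S_k=\frac{\|g_k\|\|\hat s_k\|}{D_k},\qquad r_k=\frac{MD_k}{\|g_k\|^2},\qquad Z_k=\frac{M\|s_k\|^2}{\tau_k},\qquad\bar r=\frac1{36K^7}.$$
Here $S_k\ge1$ is the secant of the angle between $p_k$ and $-g_k$, and $S_0=1$. Assumption A, the inequality $\tau_k\le\|y_k\|\|s_k\|$ and (2.1) give
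$$1\le Z_k\le K^3r_kS_k^2,\qquad f_k-f_{k+1}\ge b_1r_k\|g_k\|^2/M.\tag{4.2}$$
If (4.1) also holds, then
$$f_k-f^*\le\exp\Big(-\frac{2b_1}\kappa\sum_{i<k}r_i\Big)(f_0-f^*).\tag{4.3}$$

Besides (3.2), we consider every rule for which some $\Lambda\ge1$ satisfies
$$\rho_k\le\Lambda\min\{\sigma_k,\ M\|g_{k+1}\|^2\}\quad\text{for all }k.\tag{4.4}$$
Under Assumption A, this includes (3.3) and the maximum of (3.2) and (3.3), both with $\Lambda=2$. It also includes the choice $\rho=\frac32\|y\|^2\|g\|^2/\tau$ of [2], with $\Lambda=3$.

The next lemma is an inexact counterpart of Powell's angle recursion for the Polak–Ribière method [10]. We will multiply its estimates and compare arithmetic and geometric means, a device familiar from the analysis of BFGS [9].

**Lemma 4.2.** *Let Assumption A hold.*

*(i) With (3.2), $S_{k+1}^2\le10Z_k^2$.*

*(ii) With (3.2), if $r_k\le\bar r$, then $S_{k+1}^2\le36Z_k\le(r_k/\bar r)S_k^2$.*

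*(iii) With (4.4), $S_{k+1}^2\le5\Lambda Z_k$.*

*Proof.* When (3.1) is not used, $S_{k+1}=1$ and the claims follow from (4.2). Otherwise write $Z=Z_k$ and
$$\pi=-\langle g,p_{k+1}\rangle=a^2\tau+\langle g,w\rangle^2/\sigma.$$
Apply the Cauchy–Schwarz inequality to $\|g\|^2=\langle g,w\rangle+a\langle g,y\rangle$ and to (3.1). This gives $\|g\|^4\le\pi\rho$ and $\|p_{k+1}\|^2\le\pi(\|s\|^2/\tau+\|w\|^2/\sigma)$. So $p_{k+1}$ is a descent direction, and
$$S_{k+1}^2\le\frac\rho{\|g\|^2}\Big(\frac ZM+\frac{\|w\|^2}\sigma\Big).\tag{4.5}$$
Since $w=g_\perp-\langle g_\perp,y\rangle s/\tau$ and $\|y\|\|s\|/\tau\le\sqrt Z$, we have
$$\|w\|\le2\sqrt Z\|g_\perp\|\le2\sqrt Z\|g\|.$$
Part (iii) now follows from (4.5). With (3.2) we have $\sigma=M\|g_\perp\|^2/Z$. Hence $\rho\le2M\|g\|^2$ and $\|w\|^2/\sigma\le4Z^2/M$, which gives (i).

For (ii), we have
$$\|y\|\le\sqrt{M\tau}\le\sqrt{Kr_k}\,\|g_k\|\le\|g_k\|/(6K^3).$$
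Together with $\|g_k\|\le K(\|g\|+\|y\|)$, this gives $\|g_k\|\le2K\|g\|$. Since $|a|\le K^2$, it follows that $|a|\sqrt{M\tau}\le\|g\|/2$. Thus $\langle g,w\rangle\ge\|g\|^2/2$, and $t=\langle g,w\rangle/\sigma\ge1/(2M)$. Consequently
$$\pi\ge t\|g\|^2/2,\qquad\|p_{k+1}\|\le\frac{|a|\sqrt{M\tau}\sqrt Z}M+t\|w\|\le3t\sqrt Z\|g\|.$$
Hence $S_{k+1}\le6\sqrt Z$, and (4.2) completes the proof. □

**Theorem 4.3.** *Let Assumption A hold, and let $f_k\ge f_{\rm low}$ for all $k$. With (3.2), $\liminf\|g_k\|=0$. With any rule satisfying (4.4),*
$$\min_{i<k}\|g_i\|^2\le\frac{5\Lambda K^3M(f_0-f_{\rm low})}{b_1k}.$$
*If (4.4) and (4.1) both hold, then*
$$f_k-f^*\le\exp\Big(-\frac{2b_1k}{5\Lambda K^3\kappa}\Big)(f_0-f^*).$$

*Proof.* If $\|g_k\|$ stays away from zero, then $r_k\to0$ by (4.2). With (3.2), Lemma 4.2(ii) then gives $S_k\to0$, which is impossible.

With (4.4), Lemma 4.2(iii) and (4.2) give $1\le S_k^2\le\prod_{i<k}(5\Lambda K^3r_i)$. Therefore
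$$\sum_{i<k}r_i\ge\frac k{5\Lambda K^3}.\tag{4.6}$$
Insert this in (4.2) and (4.3). □

With (3.2), a single step may square $S_k$, and the product no longer telescopes. We argue on blocks of iterations instead.

**Lemma 4.4.** *Let Assumption A hold and use (3.2). If $S_j^2\le n^n$, then $r_j+\dots+r_{j+n-1}\ge\bar r$.*

*Proof.* Otherwise Lemma 4.2(ii) applies at all $n$ indices, and
$$1\le S_{j+n}^2\le n^n\prod_{i=j}^{j+n-1}\frac{r_i}{\bar r}\le\Big(\frac{r_j+\dots+r_{j+n-1}}{\bar r}\Big)^n<1.\qquad\square$$

**Theorem 4.5.** *Let Assumptions A and B hold and use (3.2). Then, for all $k$,*
$$f_k-f^*\le\exp\Big(-\frac{b_1}{18K^7\kappa}\Big\lfloor\frac k{\ell(\kappa)}\Big\rfloor\Big)(f_0-f^*).$$

*Proof.* Assumption B gives $Z_k\le\kappa$. By Lemma 4.2(i), $S_j^2\le10\kappa^2$ for all $j$. Apply Lemma 4.4 to consecutive blocks of length $\ell(\kappa)$, and use (4.3). □

**Corollary 4.6.** *Use (3.2) with any retraction and vector transport. Suppose that the iterates are well defined, $\|\hat s_k\|\to0$, and $x_k$ tends to a critical point $x^*$ with positive definite Hessian of condition number $\kappa_*$. Then*
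$$\limsup_{k\to\infty}\operatorname{dist}(x_k,x^*)^{1/k}\le\exp\Big(-\frac c{\kappa_*\ell(\kappa_*)}\Big),$$
*where $c>0$ depends only on $b_1,b_2$.*

*Proof.* By Lemma 4.1(c), the preceding proof applies from some index on, with $\kappa=4\kappa_*$. Near $x^*$, the gap $f-f(x^*)$ is comparable to $\operatorname{dist}(\cdot,x^*)^2$. □

The last result of this section needs no strong convexity. Its extra hypothesis holds, for example, in the convex case of Lemma 4.1(b) on a Hadamard manifold, if $\{f\le f_0\}$ has diameter at most $\Delta$.

**Theorem 4.7.** *Let Assumption A hold, and suppose that $\|s_k\|\le\Delta$ and $0\le f_k-f^*\le\Delta\|g_k\|$ for all $k$. Let $X=M\Delta^2/\epsilon\ge1$. Then $f_k-f^*\le\epsilon$ after $O(X\ell(X))$ iterations with (3.2), and after $O(\Lambda X)$ iterations with (4.4). The constants depend only on $b_1$ and $K$.*

*Proof.* Suppose $f_k-f^*>\epsilon$. For $i<k$, (4.2) gives
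$$\frac1{f_{i+1}-f^*}-\frac1{f_i-f^*}\ge\frac{b_1r_i}{M\Delta^2}.$$
Hence $\sum_{i<k}r_i\le X/b_1$. In view of (4.6), this settles the case (4.4).

Now use (3.2), and put $Y=KX^2/\bar r$. If $r_i>\bar r$, then $\|g_i\|\ge\epsilon/\Delta$ gives $Z_i\le KM\Delta^2/D_i\le Y$. If $r_i\le\bar r$, then $S_{i+1}\le S_i$. By induction, $S_i^2\le10Y^2$ for $i\le k$. Lemma 4.4 yields $\bar r\lfloor k/\ell(Y)\rfloor\le X/b_1$, and $\ell(Y)=O(\ell(X))$. □

## 5 Worst-Case Examples

We now work in Euclidean space, with $R_x(v)=x+v$ and the identity as transport. Cases (a) and (b) of Lemma 4.1 both cover this setting.

**Theorem 5.1.** *Let $0<b_1<b_2<1$. There are $c,C,\kappa_0>0$, depending only on $b_1,b_2$, with the following property. For every $\kappa\ge\kappa_0$ and every integer $\bar k$, there exist*

- *a $C^\infty$ function $f$ on a finite-dimensional Euclidean space, with $mI\preceq\nabla^2f\preceq\kappa mI$ for some $m>0$, and*
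- *a run of the algorithm with (3.2) and strong Wolfe step lengths $\alpha_k\in(0,1]$,*

*such that*
$$f_k-\min f\ge c\exp\Big(-\frac{Ck}{\kappa\ell(\kappa)}\Big)(f_0-\min f),\qquad0\le k\le\bar k.$$

Thus relative accuracy $\epsilon\le c^2$ can require $\kappa\ell(\kappa)\log(1/\epsilon)/(2C)$ iterations, which matches Theorem 4.5.

As in [3, 5], we prescribe a trajectory and then interpolate it. The trajectory consists of cycles, and each cycle uses a new orthogonal coordinate, as in classical lower bounds [8]. Within a cycle, many exact steps reduce $S_k$ while hardly decreasing $f$. One inexact step then squares $S_k$.

### 5.1 Two kinds of steps

With (3.2), the vector $p_{k+1}$ is positively homogeneous of degree one in $s_k$. It is unchanged when $g_k$ and $g_{k+1}$ are multiplied by the same positive number. In the next two lemmas, $(g_k,g_{k+1})$ is a positive multiple of $(h,h')$, and $s_k$ is a positive multiple of $d$. By homogeneity, the proofs may take both multiples to be one.

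**Lemma 5.2** (Exact step). *Suppose that $\xi=-\langle h,d\rangle>0$, $\langle h',d\rangle=0$ and $\langle h',h'-h\rangle>0$. Then $p_{k+1}$ is a positive multiple of*
$$d'=d-\gamma h',\qquad\gamma=\xi/\langle h',h'-h\rangle.$$
*Moreover, $-\langle h,d'\rangle=-\langle h',d'\rangle=\gamma\|h'\|^2$ and $-\langle g_{k+1},p_{k+1}\rangle=D_k\|h'\|^2\|d\|^2/\xi^2$.*

*Proof.* Here $a=0$, $\tau=D_k=\xi$, $w=-d'/\gamma$ and $\sigma=\xi\|h'\|^2/\|d\|^2$. The claims follow from (3.1) and $\langle w,y\rangle=0$. □

**Lemma 5.3** (Inexact step). *Fix $0<\vartheta\le\frac14$. Let $e,v$ be orthonormal, and let $h=e+Av$ with $A\ge6$. Suppose that*
$$\langle e,d\rangle=-q<0,\qquad\langle v,d\rangle=-\beta q,\qquad\tfrac12\le\beta\le2.$$
*If $q/\|d\|$ is small enough, there are $B\in[\frac12,3]$ and $t\in(0,q)$ such that, for $h'=e+Bv$, the vector $p_{k+1}$ is a positive multiple of $d'=d+th'$, and*
$$\langle e,d'\rangle=-\varepsilon,\qquad\langle v,d'\rangle=-\vartheta\varepsilon,\qquad\varepsilon\asymp q^2/\|d\|.$$
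*The smallness threshold and the implied constants depend only on $\vartheta$. Moreover,*
$$0<\frac{\langle h',d\rangle}{\langle h,d\rangle}\le\frac{14}A,\qquad-\langle g_{k+1},p_{k+1}\rangle\ge\frac{D_k}{2\vartheta A^2}.$$

*Proof.* Scale $d$ so that $q=1$. For $0\le\varepsilon\le\frac13$, set
$$t=1-\varepsilon,\qquad B=\frac{\beta-\vartheta\varepsilon}{1-\varepsilon}\in[\beta,3].$$
Then $d'$ has the stated components. Direct calculation gives
$$\tau=(A-B)\beta,\qquad a=-\frac{1+B\beta}\tau,\qquad w=h'+\frac B\beta d,\qquad\omega:=-\langle h',w\rangle=\frac{\varepsilon(\beta-\vartheta)}{\beta(1-\varepsilon)}.$$
Thus $p_{k+1}=|a|d+(\omega/\sigma)w$. For $\varepsilon>0$, this is a positive multiple of $d'$ exactly when
$$\frac{|a|\sigma}\omega=\frac1t-\frac B\beta=\frac{\vartheta\varepsilon}{\beta(1-\varepsilon)}.\tag{5.1}$$
By (3.2), this condition reads
$$\frac{\vartheta(\beta-\vartheta)\varepsilon^2}{\beta^2(1-\varepsilon)^2}=\frac{1+B\beta}{\|d\|^2}\Big(1+B^2-\frac{(1+B\beta)^2}{\|d\|^2}\Big).$$
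The left side is comparable to $\varepsilon^2$. If $\|d\|\ge14$, the right side lies between $\|d\|^{-2}$ and $70\|d\|^{-2}$. For large $\|d\|$, the intermediate value theorem gives a solution $\varepsilon\asymp1/\|d\|$.

The ratio of slopes is $(1+B\beta)/(1+A\beta)\le14/A$. Finally, (5.1) and $|a|\ge2/A$ give
$$-\langle h',p_{k+1}\rangle\ge\frac{\omega^2}\sigma=\frac{|a|(\beta-\vartheta)}\vartheta\ge\frac\beta{A\vartheta},$$
while $D_k=1+A\beta\le2A\beta$. □

### 5.2 Gradients and directions

The number
$$\beta(\Gamma)=\frac1{\Gamma^2}\Big(\frac{(1+\Gamma^4)(1+\Gamma^2)}{1+\Gamma^2+\Gamma^4-\Gamma^3}-1\Big)$$
tends to $1$ as $\Gamma\to\infty$. Fix $\Gamma\ge3$ with $\frac12<\beta(\Gamma)<2$ and $14/\Gamma^2\le b_2$, and put
$$T=\frac{16\Gamma^5}{1-b_1},\qquad\vartheta=\frac1{2T}.$$
Let $N$ be a large integer, and let
$$\delta=N^{-2},\qquad P=\delta^{-4N},\qquad0<\eta\le P^{-7},\qquad\lambda=1-\eta.$$
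From now on, $c$, $C$ and all implied constants depend only on $b_1,b_2$. The symbols $o(1)$ and $\sim$ refer to $N\to\infty$, uniformly in $\eta$ and in all indices.

Fix a unit vector $e$ in an infinite-dimensional Hilbert space. Cycle $\nu=0,1,\dots$ has gradients $\lambda^\nu h_i$ and directions $d_i$, for $0\le i\le n+2$, where $n=n_\nu$. We write
$$h_i=e+G_i,\qquad q_i=-\langle e,d_i\rangle,\qquad\xi_i=-\langle h_i,d_i\rangle.$$
The vectors $G_i$ and $d_i+q_ie$ lie in a plane $\Pi_\nu\perp e$. The step along $d_{n+2}$ leads to the next cycle. We put $A=\delta^{-2N}$ in cycle $0$, and $A=\Gamma^2$ in all other cycles.

**Lemma 5.4.** *For large $N$, the cycles can be chosen so that the first direction is $-h_0$, each step along $d_{n+1}$ is given by Lemma 5.3, and all other steps are given by Lemma 5.2. They have the following properties.*

*(i) $n_0=0$, and $N/2\le n_\nu\le N+1$ for $\nu\ge1$. Also $\|h_i\|\le2A$, and $\|h_i-h_j\|^2=O(\delta)$ for $i,j\le n$.*

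*(ii) There are unit vectors $v',u_{\nu+1}\in\Pi_\nu$ and $B\in[\frac12,3]$ with*
$$h_{n+2}=e+Bv',\qquad d_{n+2}=u_{\nu+1}-\varepsilon_{\nu+1}e,\qquad\langle v',u_{\nu+1}\rangle=-\vartheta\varepsilon_{\nu+1},$$
*where $\delta^{2N+1}\le\varepsilon_{\nu+1}\le\delta^{2N-3}$.*

*(iii) There is a constant $\theta_0\in(b_2,1)$ such that, for $l\le n+1$, we have $0<q_l\le\theta_0\xi_l$ and*
$$-\langle h_j,d_l\rangle\ge(1-o(1))\xi_l\quad(j\le l),\qquad-\langle h_j,d_l\rangle\le\theta_0\xi_l\quad(j>l).$$

*(iv) For all $i$, $\langle d_i,u_{\nu+1}\rangle>0$ and $\langle G_i,u_{\nu+1}\rangle\le-\vartheta\varepsilon_{\nu+1}/2$.*

*(v) For $\nu\ge1$, $\Pi_\nu$ is spanned by $u_\nu$ and a vector orthogonal to $e$ and to all earlier planes. For all $i$,*
$$d_i=u_\nu+o(1),\qquad\delta^{2N+1}\le\xi_i\le C\delta^{N-1},\qquad\langle G_i,u_\nu\rangle\ge\frac{\varepsilon_\nu}{2\Gamma}.$$
*Moreover, $0<\langle u_\nu,u_{\nu+1}\rangle\le1-1/P$.*

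*Proof.* **Cycle 0.** Take unit vectors $v^0,v'\perp e$ with $\langle v^0,v'\rangle=-A^{-3/2}$, and let them span $\Pi_0$. Set
$$h_0=e+\sqrt A\,v^0,\qquad d_0=-h_0,\qquad h_1=e+Av'.$$
Since $h_1\perp h_0$, Lemma 5.2 applies with $\gamma=(1+A)/(1+A^2)$. It gives
$$\xi_0=\xi_1=1+A,\qquad q_0=1,\qquad q_1=1+\gamma,\qquad d_1=-\sqrt A\,v^0+O(1).$$
Lemma 5.3 applies next, with $\beta=(\xi_1/q_1-1)/A\sim1$. Rescale its new direction so that the component orthogonal to $e$ is a unit vector $u_1$. Then $u_1=-v^0+o(1)$ and $\varepsilon_1\asymp1/A=\delta^{2N}$. This gives (i), (ii) and (iv). Property (iii) follows from $-\langle h_0,d_1\rangle=\xi_1$, from $\langle G_2,d_0\rangle>0$, and from the slope ratio in Lemma 5.3.

**Construction of cycle $\nu\ge1$.** Write $u=u_\nu$ and $\varepsilon=\varepsilon_\nu$. Let $h_{-1}$ be the preceding gradient divided by $\lambda^\nu$, and let $d_{-1}=u-\varepsilon e$. By (ii) for the preceding cycle, $\xi_{-1}=\mu\varepsilon/\lambda$ with $1+\vartheta/2\le\mu\le2$.

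Choose a unit vector $v$ orthogonal to $e$ and to all earlier planes, and put $v(\psi)=v\cos\psi+u\sin\psi$. Define successively
$$h_i=e+\Gamma(1+i\delta)v(\psi_i)\quad(0\le i\le n),\qquad h_{n+1}=e+Av(\psi_{n+1}).$$
Here $\psi_i$ is the small root of $\langle h_i,d_{i-1}\rangle=0$, the direction $d_i=d_{i-1}-\gamma_ih_i$ is given by Lemma 5.2, and $n$ is the first index with $\xi_n\ge\delta^N$.

We check by induction that this is possible. Let $i\le N+1$. Suppose that $\xi_0,\dots,\xi_{i-1}$ are below $\delta^N$ and grow by factors of at least $1/\delta$. Since $\gamma_j\|h_j\|\le\xi_j$, we have $d_{i-1}=u+O(\delta^N)$. Hence a root $\psi_i=O(\delta^N)$ exists, and
$$\langle h_0,h_0-h_{-1}\rangle\sim\Gamma^2,\qquad\langle h_i,h_i-h_{i-1}\rangle\sim\Gamma^2\delta\quad(i\ge1).$$
Lemma 5.2 gives
$$\gamma_0\sim\mu\varepsilon/\Gamma^2,\qquad\xi_i/\xi_{i-1}\sim(1+\Gamma^{-2})/\delta\quad(i\ge1).$$
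For large $N$ we thus have $\varepsilon\le\xi_0\le3\varepsilon$ and $1/\delta\le\xi_i/\xi_{i-1}\le2/\delta$, which continues the induction. The bounds on $\varepsilon$ now imply $N/2\le n\le N+1$ and $\delta^N\le\xi_n\le2\delta^{N-1}$.

In the same way, $\psi_{n+1}=O(\delta^{N-1})$ exists and $\gamma_{n+1}\sim\xi_n/(\Gamma^4-\Gamma^3)$. Since $q_i=\varepsilon+\gamma_0+\dots+\gamma_i$, we obtain
$$\frac{q_0}{\xi_0}\sim\frac{1+\Gamma^2/\mu}{1+\Gamma^2},\qquad\frac{q_i}{\xi_i}\sim\frac1{1+\Gamma^2}\quad(1\le i\le n),\qquad\frac{q_{n+1}}{\xi_{n+1}}\sim\frac1{1+A\beta(\Gamma)}.\tag{5.2}$$
So Lemma 5.3 applies with the unit vector $v'=v(\psi_{n+1})$, with $\beta\sim\beta(\Gamma)$ and $q\asymp\xi_n$. Rescale its new direction by a factor $1+o(1)$ to the form in (ii). Then $\varepsilon_{\nu+1}\asymp\xi_n^2$, which lies in the required range. This proves (ii) and the estimates of $d_i$ and $\xi_i$ in (v). Since $(n\delta)^2=O(\delta)$, it also proves (i).

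**The inequalities.** By (5.2), $q_l\le\theta_0\xi_l$ for a constant $\theta_0\in(b_2,1)$. For $l\le n$ it follows that
$$\langle G_l,d_l\rangle=q_l-\xi_l<0<q_l=\langle G_{l+1},d_l\rangle.$$
For any vector $z=u+o(1)$, the function $\langle v(\psi),z\rangle$ is increasing on $[-1,1]$. Hence $\psi_0<\dots<\psi_{n+1}$. We also have
$$\sin\psi_0=\varepsilon/\Gamma,\qquad\langle v(\psi_{n+1}),u_{\nu+1}\rangle=-\vartheta\varepsilon_{\nu+1},\qquad\|G_i\|\ge\tfrac12.$$
These facts give (iv) and the bound on $\langle G_i,u\rangle$.

If $l\le n$ and $j>l$, the same monotonicity gives $\langle G_j,d_l\rangle>0$, so $-\langle h_j,d_l\rangle<q_l$. For $l=n+1$ and $j=n+2$, use the slope ratio $14/A\le b_2$. For $j\le l\le n+1$,
$$-\langle h_j,d_l\rangle=\sum_{i=j}^l\gamma_i\langle h_i,h_j\rangle,$$
and every term is positive. If $l\le n$, the last term is $\sim\xi_l$. If $j<l=n+1$, the sum of the last two terms is $\sim-\langle h_n,d_{n+1}\rangle=\xi_{n+1}$. This proves (iii).

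Finally, $\langle h_{n+1},d_n\rangle=0$ gives
$$A\sin\psi_{n+1}=\varepsilon+\sum_{i\le n}\gamma_i\langle h_i,h_{n+1}\rangle\ge c\delta^N.$$
Since $\langle v(\psi_{n+1}),u_{\nu+1}\rangle<0$, the angle between $u$ and $u_{\nu+1}$ exceeds $\psi_{n+1}$. This completes (v). □

By (v), for $z\in\Pi_\nu$ and $z'\in\Pi_{\nu'}$ with $\nu<\nu'$,
$$\langle z,z'\rangle=\langle z,u_{\nu+1}\rangle\,\langle u_{\nu'},z'\rangle\prod_{\nu<r<\nu'}\langle u_r,u_{r+1}\rangle.\tag{5.3}$$
Together with (iv) and (v), this gives
$$\langle G_j,d\rangle\le0\ \text{ for directions }d\text{ of later cycles},\qquad\langle G_j,d\rangle\ge0\ \text{ for those of earlier cycles}.\tag{5.4}$$

### 5.3 Points and function values

Start at $x_0=0$. In cycle $\nu$, take the steps $\lambda^\nu W_id_i/\xi_i$, where
$$W_i=\delta\quad(i<n),\qquad W_n=W_{n+1}=A^2,\qquad W_{n+2}=T.$$
The corresponding values of $D_k$ are $\lambda^{2\nu}W_i$. The total length of the steps in cycle $\nu$ is at most $P\lambda^\nu$. For $\nu\ge1$ this follows from Lemma 5.4(v), and in cycle $0$ the length is $O(\delta^{-3N})$.

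These steps have $\alpha_k\le1$ for $k\ge1$. Indeed, $\alpha_{k+1}=D_{k+1}/(-\langle g_{k+1},p_{k+1}\rangle)$. After an inexact step, Lemma 5.3 gives $\alpha_{k+1}\le2\vartheta T=1$. Lemma 5.2 gives $\alpha_1=\|h_0\|^2/\|h_1\|^2<1$, and $\alpha_{k+1}=O(\delta^{2N-3})$ after every other exact step.

The numbers $t_k=\langle e,x_k\rangle$ decrease strictly. Let $I_\nu$ be the interval covered by the steps of cycle $\nu$. Then $|I_\nu|\ge\lambda^\nu$, and $|I_\nu|\le C\lambda^\nu$ for $\nu\ge1$. Let $\Phi$ be a continuous function with slope $\lambda^\nu$ on each $I_\nu$. It is convex.

Put $\theta=(1+\theta_0)/2$ and $f_k=\Phi(t_k)+F_k$, where, in the indices of cycle $\nu$,
$$F_{n+2}=\lambda^{2\nu}/16,\qquad F_i-F_{i+1}=\lambda^{2\nu}W_i(\theta-q_i/\xi_i)\quad(i\le n+1).$$
By Lemma 5.4(i)–(iii), every point of cycle $\nu$ satisfies
$$c\|g_k\|^2\le F_k\le3A^2\lambda^{2\nu}.\tag{5.5}$$

Every step except the last of a cycle decreases $f$ by $\theta D_k\ge b_1D_k$. The last step decreases it by at least
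$$\lambda^{2\nu}\Big(\frac T{1+3\vartheta}-3\Gamma^4\Big)\ge\lambda^{2\nu}\Big(T-\frac32-3\Gamma^4\Big)\ge b_1T\lambda^{2\nu}.$$
The second condition in (2.1) holds because each step is exact or has slope ratio at most $14/A\le b_2$. Thus all steps satisfy the strong Wolfe conditions.

**Lemma 5.5.** *There is $c_0>0$, depending only on $b_1,b_2$, such that for large $N$ and all $i,j$,*
$$E_{ij}\ge c_0\big(\|g_i-g_j\|^2+\eta\|x_i-x_j\|^2\big).$$

*Proof.* **Points of the same cycle.** In the indices of cycle $\nu$,
$$\lambda^{-2\nu}E_{ij}=\begin{cases}\sum_{l=j}^{i-1}W_l\big(-\langle h_j,d_l\rangle/\xi_l-\theta\big),&i>j,\\[2pt]\sum_{l=i}^{j-1}W_l\big(\theta+\langle h_j,d_l\rangle/\xi_l\big),&i<j.\end{cases}$$
By Lemma 5.4(iii), each bracket is at least a positive constant. If $i,j\le n$, then $\|h_i-h_j\|^2=O(\delta)$. Otherwise the sum contains a weight $A^2$. In both cases,
$$E_{ij}\ge c\big(\|g_i-g_j\|^2+\delta\lambda^{2\nu}\big)\qquad(i\ne j).\tag{5.6}$$

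**Points of different cycles.** Now use global indices, and let $g_j=\lambda^\nu(e+G)$ belong to cycle $\nu$. Then $E_{ij}=E^\Phi_{ij}+E^F_{ij}$, where
$$E^\Phi_{ij}=\Phi(t_i)-\Phi(t_j)-\lambda^\nu(t_i-t_j)\ge0.$$
For any point $x_l$ of cycle $\nu$ we have $E^\Phi_{lj}=0$, and hence
$$E^F_{ij}=E_{lj}+F_i-F_l-\lambda^\nu\langle G,x_i-x_l\rangle.$$

If $i>j$, let $x_l$ be the last point of cycle $\nu$. By Lemma 5.4(iv), the step leaving $x_l$ contributes at least $\lambda^{2\nu}T\vartheta/4=\lambda^{2\nu}/8$ to the last term. By (5.4), the later steps contribute nonnegative amounts. Thus
$$E^F_{ij}\ge E_{lj}+F_i+\lambda^{2\nu}/16,\qquad\text{and}\qquad\|g_l\|\le4\lambda^\nu.$$

If $i<j$, then $\nu\ge1$, and we let $x_l$ be the first point of cycle $\nu$. By Lemma 5.4(v), the step entering $x_l$ contributes at least $\lambda^{2\nu}T/(4\Gamma)\ge4\Gamma^4\lambda^{2\nu}$. The earlier steps contribute nonnegative amounts. By (5.5),
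$$E^F_{ij}\ge F_i+\Gamma^4\lambda^{2\nu}.$$

In both cases, (5.5) and (5.6) yield
$$E_{ij}\ge E^\Phi_{ij}+c\big(\|g_i\|^2+\|g_j\|^2\big).\tag{5.7}$$

**The distance term.** Let two distinct points lie, in either order, in cycles $\nu\le\nu'$. Put $Q=\sum_{\nu<r<\nu'}\lambda^r$. The interval between $t_i$ and $t_j$ contains $I_r$ for $\nu<r<\nu'$. For these $r$,
$$\lambda^\nu-\lambda^r\ge\eta\sum_{\nu<r'\le r}\lambda^{r'},\qquad\lambda^r-\lambda^{\nu'}=\eta\sum_{r\le r'<\nu'}\lambda^{r'}.$$
Multiply the relevant slope difference by $|I_r|\ge\lambda^r$ and sum over $r$. This gives $E^\Phi_{ij}\ge\eta Q^2/2$. Gradients of cycle $\nu$ have norm at least $\lambda^\nu$, so (5.6) and (5.7) imply
$$E_{ij}\ge c\big(\eta Q^2+\delta\lambda^{2\nu}\big).\tag{5.8}$$

On the other hand,
$$x_i-x_j=(t_i-t_j)e+\sum_{r=\nu}^{\nu'}z_r,\qquad z_r\in\Pi_r,\qquad\|z_r\|\le P\lambda^r,$$
and $|t_i-t_j|\le CQ+2P\lambda^\nu$. For $r\ne r'$, (5.3) gives
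$$|\langle z_r,z_{r'}\rangle|\le(1-1/P)^{|r-r'|-1}\|z_r\|\|z_{r'}\|.$$
Summing the geometric series, we obtain
$$\Big\|\sum_rz_r\Big\|^2\le(1+2P)\sum_r\|z_r\|^2\le3P^3\lambda^\nu(Q+2\lambda^\nu).$$
Therefore $\|x_i-x_j\|^2\le C(Q^2+P^6\lambda^{2\nu})$. Since $\eta P^6\le\delta$, (5.8) gives $\eta\|x_i-x_j\|^2\le CE_{ij}$. Together with (5.6) and (5.7), this proves the lemma. □

*Proof of Theorem 5.1.* Given a large $\kappa$, put $\eta=4/(c_0^2\kappa)$. Let $N$ be the largest integer with $N^{56N}\le1/\eta$. Then $\eta\le P^{-7}$ and $N\asymp\ell(\kappa)$.

The values $f_k$ decrease by $O(P)$ in cycle $0$, and by an amount comparable to $\lambda^{2\nu}$ in cycle $\nu\ge1$. So they have a limit $f_\infty$, and
$$f_0-f_\infty\le C/\eta,\qquad f_k-f_\infty\ge c\lambda^{2\nu}/\eta\quad\text{if }x_k\text{ lies in cycle }\nu.$$
By Lemma 5.4(i), this cycle satisfies $\nu\le1+2k/N$.

Choose $k'>\bar k$ with $f_{k'}-f_\infty\le\frac12(f_{\bar k}-f_\infty)$. Apply Lemmas 5.5 and 2.1 to the triples with indices $0,\dots,k'$, in their finite-dimensional span. We obtain an interpolant $f\in C^\infty$ with
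$$\frac{c_0\eta}2I\preceq\nabla^2f\preceq\frac2{c_0}I.$$
The ratio of these bounds is $\kappa$, and the constructed points form a run of the algorithm on $f$. Since $\min f\le f_{k'}$, for $k\le\bar k$ we have
$$\frac{f_k-\min f}{f_0-\min f}\ge\frac{f_k-f_{k'}}{f_0-f_{k'}}\ge c\lambda^{2+4k/N}\ge c\exp\Big(-\frac{Ck}{\kappa\ell(\kappa)}\Big).$$
Finally, multiply $f$ by a constant large enough to make $\alpha_0\le1$. This changes neither $\kappa$, nor the points, nor the Wolfe conditions, nor the later step lengths. □

The dimension of these examples grows with $\kappa$ and $\bar k$, and their Wolfe steps are chosen adversarially. We do not claim the lower bound in a fixed dimension or for a particular line search routine.

## References

[1] P.-A. Absil, R. Mahony and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, Princeton, NJ, 2008.

[2] Y.-H. Dai and C.-X. Kou, A Barzilai–Borwein conjugate gradient method, *Sci. China Math.* 59 (2016) 1511–1524.

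[3] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[4] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.

[5] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

[6] F. Leggio and D. Scuppa, Riemannian gradient method with momentum, arXiv:2603.04078.

[7] H. Liu and Z. Liu, An efficient Barzilai–Borwein conjugate gradient method for unconstrained optimization, *J. Optim. Theory Appl.* 180 (2019) 879–906.

[8] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[9] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming*, SIAM–AMS Proc. 9, 1976, pp. 53–72.

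[10] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.* 12 (1977) 241–254.

[11] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Math. 1066, Springer, Berlin, 1984, pp. 122–141.

[12] W. Ring and B. Wirth, Optimization methods on Riemannian manifolds and their application to shape space, *SIAM J. Optim.* 22 (2012) 596–627.

[13] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017) 307–345.

[14] H. Wei, A subspace method for optimization on Riemannian manifolds, *Pac. J. Optim.* 15 (2019) 279–294.

[15] Y. Yuan and J. Stoer, A subspace study on conjugate gradient algorithms, *Z. Angew. Math. Mech.* 75 (1995) 69–77.
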